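# Distributed k-Means with Outliers: Exact Approximation Thresholds for Every Class of Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metrics of low doubling dimension, discrete k-means with $z$ outliers can be solved in 3 MapReduce rounds, from small summaries, almost as accurately as on a single machine. We determine which metrics allow this, and exactly how much is lost in all the others. To every class of metric spaces we associate one number $\Lambda\in[1,3]$, its *contrast*. When the points and the candidate centers are distributed, the problem has three regimes. Ratios above $\Lambda^2$ are attained in 3 rounds, with summaries of size polynomial in $k+z$ and $\log n$. Ratios between $1+(\Lambda^2-1)/e$ and $\Lambda^2$ take $n^{\Theta(1/r)}$ communication in $r$ rounds, for suitable fixed $k$ and $z$. Ratios below $1+(\Lambda^2-1)/e$ require linear communication in any number of rounds. In particular, distribution is lossless if and only if $\Lambda=1$, which holds for Euclidean, Manhattan and Jaccard distances in any dimension. Analogous results hold for k-median. Under Gap-ETH, the lower threshold is also the optimal ratio of fixed-parameter algorithms for the class.

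## 1 Introduction

In discrete k-means, one selects $k$ centers from a given set of candidates so as to minimize the sum of squared distances from the data points to their closest centers. In k-median the distances are not squared. The variants with $z$ outliers omit the $z$ largest terms of the sum. The standard way to handle a large instance is to split it among several workers, let each worker publish a short summary, and solve the problem on the summaries.

Such summaries have two tasks. They must estimate the cost of a solution, which random sampling achieves in every metric. They must also *contain* a good solution, since the candidates are themselves distributed. The second task depends on the geometry.

Dandolo, Pietracaprina and Pucci [21] accomplish both tasks in spaces of doubling dimension $D$. They turn any sequential $\alpha$-approximation into a 3-round MapReduce algorithm with ratio $\alpha+O(\gamma)$, using summaries that grow as $(c/\gamma)^{2D}$. The bound becomes void when $D$ is of order $\log n$, as is common for real data. This paper asks which property of a metric actually makes distribution lossless, and what the best attainable ratio is when that property fails.

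### 1.1 Related Work

The algorithm of [21] extends the one of [28], which has no outliers. Bicriteria algorithms for general metrics appear in [23], and communication lower bounds of order $Lk$ for $L$ workers appear in [17]. Small coresets are known when metric balls have bounded VC dimension [16], also with outliers [25]. Centroid sets go back to Matoušek [27], and generating centers from small samples of a cluster is a classical technique (see [2]).

For general metrics, Cohen-Addad et al. [20] showed that $1+2/e$ and $1+8/e$ are the optimal fixed-parameter ratios for k-median and k-means under Gap-ETH. Agrawal et al. [3] extended this to outliers by enumerating them in a coreset. Abbasi et al. [1] asked which pairs of objective and metric admit efficient parameterized approximation schemes, and proved that bounded scatter dimension suffices.

Hardness of clustering is usually derived from maximum coverage [22]. The communication complexity of that problem was studied by McGregor and Vu [29] and, for bounded rounds, by Assadi and Khanna [13].

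Our dimension is a multiplicative form of the fat-shattering dimension [5]. Equivalently, it is the VC dimension of a partial concept class [6], namely balls with a margin, which are studied in [10]. Aiyer et al. [4] recently proved that uniform convergence holds at the optimal fat-shattering scale. We use a one-sided form of that phenomenon.

### 1.2 Our Contribution

Let $\ell=2$ for k-means and $\ell=1$ for k-median. Informally, the contrast $\Lambda$ of a class of metrics is the largest ratio between "far" and "near" at which the class realizes every bipartite near/far pattern. Set
$$\theta=1+\frac{\Lambda^\ell-1}{e}.$$
Our main result (Theorem 5) gives the communication needed for a $\rho$-approximation in every class. The last two rows below treat $k$ and $z$ as constants.

| Ratio | Rounds | Communication per worker |
|---|---|---|
| $\rho>\Lambda^\ell$ | 3 | $((k+z)\log n)^{O(1)}$ |
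| $\theta<\rho<\Lambda^\ell$ | $r$ | $n^{\Theta(1/r)}$ |
| $\rho<\theta$ | any | $\Omega(n)$ |

The lower bounds are unconditional. The 3-round algorithm accepts any sequential $\alpha$-approximation as a black box and need not know the dimension. For $\Lambda=1$ it therefore extends the $\alpha+O(\gamma)$ guarantee of [21] to every class in which such a guarantee is possible.

We also show that $\theta$ is the fixed-parameter threshold of the class (Corollary 1). This contains the thresholds of [20] as the case $\Lambda=3$, and it answers the question of [1] for discrete k-means and k-median. Finally, we prove that the exponential dependence on $D$ in [21] is unavoidable, already for $k=2$ (Theorem 6).

The key step is Lemma 4. Constantly many distance constraints force *every* candidate that satisfies them to serve a cluster point by point within a factor close to $\Lambda$, up to a negligible total excess. In [20] this role is played by the factor 3 from the triangle inequality. Conversely, Ramsey theory shows that the class contains arbitrary coverage instances with almost the same factor. The sampling, rounding and round-elimination arguments adapt known techniques, which we credit where they are used.

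**Organization of the paper.** Section 2 gives the definitions and the model. Section 3 presents the algorithms. Section 4 proves the lower bounds and the main result. Section 5 treats specific metrics, and Section 6 lists open problems.

## 2 Preliminaries

An instance consists of a multiset $P$ of points and a set $F$ of candidates in a metric space $(X,d)$, with integers $k\ge1$ and $0\le z<|P|$. The setting of [21] is $F=P$. Let $n=|P|+|F|$ and fix $\ell\in\{1,2\}$.

We write $\mathrm{cost}(P,S)=\sum_{p\in P}d(p,S)^\ell$, and $\mathrm{cost}_z(P,S)$ for the same sum without its $z$ largest terms. A *solution* is a nonempty set $S\subseteq F$ with $|S|\le k$, and $\mathrm{OPT}(P,F)$ is the minimum of $\mathrm{cost}_z(P,S)$ over all solutions. Multisets are stored as weighted sets, $x_+$ denotes $\max\{x,0\}$, and $\log$ is to base 2.

**Contrast.** The following notions replace the doubling dimension.

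**Definition 1.** For $\lambda\ge1$, a finite set $Y\subseteq X$ is *$\lambda$-shattered* if there is $R>0$ such that every $Y'\subseteq Y$ has a *witness* $f\in X$ with
$$d(y,f)\le R\ \text{ for } y\in Y',\qquad d(y,f)>\lambda R\ \text{ for } y\in Y\setminus Y'.$$
We let $\dim_\lambda(X)$ be the supremum of the sizes of $\lambda$-shattered sets.

**Definition 2.** The *contrast* of a class $\mathcal M$ of metric spaces is
$$\Lambda(\mathcal M)=\inf\Big\{\lambda\ge1:\ \sup_{X\in\mathcal M}\dim_\lambda(X)<\infty\Big\}.$$

An instance *from $\mathcal M$* is one whose points lie in a member of $\mathcal M$. Clearly, $\dim_\lambda$ does not increase when $\lambda$ grows or when we pass to a subspace.

**Fact 1.** *Every metric space has $\dim_3\le1$, so $\Lambda\le3$. If $X'$ embeds into $X$ with distortion $c$, then $\dim_{c\lambda}(X')\le\dim_\lambda(X)$.*

*Proof.* Two points of a shattered set are within $2R$ of each other, so a witness within $R$ of one is within $3R$ of the other. For the second claim, scale so that $d\le d'\le cd$. Then $d'\le R$ implies $d\le R$, and $d'>c\lambda R$ implies $d>\lambda R$. ∎

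**Model of Computation.** We consider MapReduce algorithms organized as in [21]. The input is split arbitrarily among $L\le n$ workers, and this partition is kept. In each of the rounds $1,\dots,r-1$, every worker reads its own part and all earlier messages, and posts a message. In round $r$, a single reducer reads the messages and outputs a solution. Random coins are public, and the success probability must be at least $2/3$. The *communication* is the total size of the messages.

Our algorithms only evaluate distances between points they have read. Their messages are measured in words, each holding a point or an $O(\log n)$-bit integer. Our lower bounds count bits and allow unlimited local computation. They hold in an ambient space of $n^{O(1)}$ points that is known to everybody, so there a word is $O(\log n)$ bits.

## 3 MapReduce algorithms for k-means with $z$ outliers

Throughout this section, $X=P\cup F$, $1\le\lambda\le3$, and $\dim_\lambda(X)\le h$ for an integer $h\ge1$. We take $\gamma\le1/10$ with $1/\gamma$ an integer. Hidden constants are absolute, and "with high probability" means with probability $1-O(n^{-2})$.

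### 3.1 Coreset construction

We first reduce the number of data points by ring sampling [18]. This step works in every metric.

For multisets $C,C'$ of equal cardinality, let $\Delta_S(C,C')$ be the $\ell$-norm of the difference between the sorted vectors $(d(p,S))_{p\in C}$ and $(d(p,S))_{p\in C'}$. It obeys the triangle inequality. The sorted matching is the cheapest bijection, so $\Delta_S^\ell$ is subadditive under unions of multisets. Moreover,
$$\big|\mathrm{cost}_z(C,S)^{1/\ell}-\mathrm{cost}_z(C',S)^{1/\ell}\big|\le\Delta_S(C,C').\tag{1}$$
Let $\Gamma(C)$ be the minimum of $\mathrm{cost}(C,A)$ over $A\subseteq X$ with $|A|\le k+z$. Turning outliers into centers shows that $\Gamma(C)\le\mathrm{cost}_z(C,S)$ for every solution $S$.

**Lemma 1.** *Given a multiset $C$ with $|C|\le n$, one can compute in polynomial time a multiset $C'$ of the same cardinality, with at most $N=\Theta(\gamma^{-4}(k+z)\log n)$ distinct points, such that, with probability at least $1-n^{-3}$, every solution $S$ satisfies $\Delta_S(C,C')^\ell\le\gamma^\ell\,\Gamma(C)$.*

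*Proof.* By local search [24], find $A\subseteq C$ with $|A|\le k+z$ and $\mathrm{cost}(C,A)=O(\Gamma(C))$. If this cost is zero, return $C$.

Otherwise let $R_0=(\mathrm{cost}(C,A)/|C|)^{1/\ell}$. Split each cluster of $A$ into $O(\log n)$ rings with outer radii $R_0,2R_0,4R_0,\dots$, the first ring being a ball. For a ring $Y$ of outer radius $R_Y$, put $c_Y=|Y|(2R_Y)^\ell$. Then $c=\sum_Yc_Y=O(\Gamma(C))$. Set
$$K=2(k+3)\ln n,\qquad s_Y=\lceil\varepsilon^{-2}(1+Kc_Y/c)\rceil .$$
Keep $Y$ if $|Y|\le s_Y$. Otherwise replace it by $s_Y$ independent uniform samples, with fixed integer weights that sum to $|Y|$ and are each at most $2|Y|/s_Y$. Call the result $Y'$, and let $C'$ be the union of these multisets.

Fix $S$, and let $\nu_Y(t)$ count the points of $Y$ within distance $t$ of $S$. All distances from points of $Y$ to $S$ lie in an interval of length $2R_Y$. Hence
$$\Delta_S(Y,Y')^\ell\le E_Y:=(2R_Y)^{\ell-1}\int|\nu_Y(t)-\nu_{Y'}(t)|\,dt .$$
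The variable $\nu_{Y'}(t)$ has mean $\nu_Y(t)$ and variance at most $|Y|^2/s_Y$, so $\mathbb E[E_Y]\le\varepsilon c_Y$.

Changing one sample changes $E_Y$ by at most $2c_Y/s_Y$. Over all samples, the squares of these bounds sum to at most $4\varepsilon^2c^2/K$. By McDiarmid's inequality, $\sum_YE_Y>2\varepsilon c$ has probability at most $e^{-K/2}=n^{-k-3}$. Take a union bound over the at most $n^k$ solutions, and let $\varepsilon$ be a small constant times $\gamma^\ell$. ∎

In the first round, each worker applies Lemma 1 to its part $P_j$ of $P$ and posts the result. Using the public coins, everybody then applies Lemma 1 to the union $Q'$ of the posted multisets, and obtains the same multiset $Q$.

**Lemma 2.** *With high probability, $\mathrm{cost}_z(Q,S)=(1\pm O(\gamma))\,\mathrm{cost}_z(P,S)$ for every solution $S$.*

*Proof.* Write $\mathrm{OPT}=\mathrm{OPT}(P,F)$. Since $\sum_j\Gamma(P_j)\le\Gamma(P)\le\mathrm{OPT}$, we have $\Delta_S(P,Q')\le\gamma\,\mathrm{OPT}^{1/\ell}$ for all $S$. Applying (1) to an optimal solution gives $\Gamma(Q')\le(1+\gamma)^\ell\mathrm{OPT}$. Thus $\Delta_S(P,Q)\le3\gamma\,\mathrm{OPT}^{1/\ell}$, and (1) gives the claim. ∎

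### 3.2 Describing a center by few constraints

For a fixed $R>0$, call two points *near* if their distance is at most $R$, and *far* if it exceeds $\lambda R$. The next lemma combines the disambiguation method of [6] with symmetrization, in the spirit of [4]. It is essential that nothing is lost in $\lambda$.

**Lemma 3.** *Every nonempty finite multiset $C$ in $X$ has a nonempty subset $\Sigma$ of size $O(\gamma^{-1}h\log^2(2h/\gamma))$ such that every $f\in X$ that is near all points of $\Sigma$ is far from at most $\gamma|C|$ points of $C$.*

*Proof.* We first claim that for any points $q_1,\dots,q_m$ there is a family $\mathcal H$ of at most $(m+1)^{h\log(m+1)}$ subsets of $[m]$ with the following property. For each $f$, some member of $\mathcal H$ contains all indices of points far from $f$ and no index of a point near $f$.

For $G\subseteq X$, let $\mathrm{sh}(G)$ count the index sets on which members of $G$ realize all near/far patterns. Then $\mathrm{sh}(\emptyset)=0$, and $1\le\mathrm{sh}(G)\le(m+1)^h$ for $G\ne\emptyset$. Let $G_i^{\rm near}$ and $G_i^{\rm far}$ consist of the members of $G$ that are near $q_i$ and far from $q_i$, respectively. An index set counted for either of them omits $i$. If it is counted for both, then its union with $\{i\}$ is counted for $G$. Hence
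$$\mathrm{sh}(G)\ge\mathrm{sh}(G_i^{\rm near})+\mathrm{sh}(G_i^{\rm far}).$$

Given $f$, start from $G=X$ and scan $i=1,\dots,m$. Give $i$ the label, near or far, whose subfamily has the larger value of $\mathrm{sh}$, preferring near in a tie. If $f$ has the opposite relation to $q_i$, correct the label and replace $G$ by the subfamily containing $f$. Each correction at least halves $\mathrm{sh}(G)$, so there are at most $h\log(m+1)$ corrections. Their positions determine all the labels, which proves the claim.

Now draw $2b$ independent uniform points of $C$, where $b\ge8/\gamma$. Let $p$ be the probability that the first $b$ points fail as a choice of $\Sigma$. By Chebyshev's inequality, with probability at least $p/2$ some $f$ is near all of the first $b$ points and far from at least $\gamma b/2$ of the others. In that event, a member of $\mathcal H$ of size at least $\gamma b/2$ avoids the first half.

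The distribution is unchanged if we first draw $b$ pairs, fix $\mathcal H$, and then send a random member of each pair to the first half. Therefore
$$p/2\le(2b+1)^{h\log(2b+1)}\,2^{-\gamma b/2}.$$
This gives $p<1$ for a value of $b$ of the stated order. ∎

A *shape* $\sigma$ is a nonempty set of at most $s$ pairs $(q,m)$, where $q$ is a point and $m\in\{1,\dots,\gamma^{-2}\}$. Here $s=O(\gamma^{-3}h\log^2(2h/\gamma))$ is $\gamma^{-2}$ times the bound of Lemma 3. Define
$$u_\sigma(f)=\max_{(q,m)\in\sigma}\frac{d(q,f)}{m}.$$

**Lemma 4.** *There is an absolute constant $c_0$ with the following property. Let $C$ be a nonempty finite multiset in $X$, let $o\in X$, and let $\mu\ge0$ satisfy*
$$\mathrm{cost}(C,o)\le|C|\mu^\ell\le2^\ell\,\mathrm{cost}(C,o).\tag{2}$$
*Then there is a shape $\sigma$ on points of $C$ such that $u_\sigma(o)\le\gamma\mu$, and every $f\in X$ with $u_\sigma(f)\le\gamma\mu$ satisfies*
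$$\sum_{q\in C}\big(d(q,f)^\ell-\lambda^\ell d(q,o)^\ell\big)_+\le c_0\gamma\,\mathrm{cost}(C,o).\tag{3}$$

*Proof.* If $\mu=0$, all points of $C$ coincide with $o$, and $\sigma=\{(o,1)\}$ works. Otherwise, for $1\le m\le\gamma^{-2}$, let
$$C_m=\{q\in C:\ (m-1)\gamma\mu\le d(q,o)<m\gamma\mu\}.$$
Apply Lemma 3 with $R=m\gamma\mu$ to each nonempty $C_m$, obtaining $\Sigma_m$. Let $\sigma$ consist of all pairs $(q,m)$ with $q\in\Sigma_m$. Clearly $u_\sigma(o)\le\gamma\mu$.

Suppose that $u_\sigma(f)\le\gamma\mu$. By (2), some point of $C$ is within $\mu$ of $o$, so $C_m\neq\emptyset$ for some $m\le1/\gamma+1$. A point of this $\Sigma_m$ is within $(1+\gamma)\mu$ of both $o$ and $f$. Hence $d(o,f)\le3\mu$. We split the sum in (3) into three parts.

- If $q$ lies in no $C_m$, then $d(q,o)\ge\mu/\gamma$, so $d(q,f)\le(1+3\gamma)d(q,o)$. Its term is $O(\gamma)\,d(q,o)^\ell$.
- If $q\in C_m$ and $d(q,f)\le\lambda m\gamma\mu$, then $d(q,f)\le\lambda(d(q,o)+\gamma\mu)$. Its term is $O(\gamma)(d(q,o)^\ell+\mu^\ell)$.
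- By Lemma 3, at most $\gamma|C_m|$ points $q\in C_m$ remain. Each satisfies $d(q,f)\le m\gamma\mu+3\mu\le d(p,o)+4\mu$ for every $p\in C_m$. Together they contribute at most $\gamma\sum_{p\in C_m}(d(p,o)+4\mu)^\ell$.

The total is $O(\gamma)(\mathrm{cost}(C,o)+|C|\mu^\ell)$, and (2) completes the proof. ∎

### 3.3 Complete algorithm

There are $N^{O(s)}$ shapes on the points of $Q$. The algorithm keeps one candidate for each of them.

**First Round.** The workers post the samples that define $Q$.

**Second Round.** For every shape $\sigma$ on $Q$, each worker posts a minimizer of $u_\sigma$ among its own candidates, if it has any. Let $T$ contain, for each $\sigma$, a posted candidate with the smallest $u_\sigma$.

**Third Round.** A sequential $\alpha$-approximation for the weighted problem with $z$ outliers is run on the points $Q$ and the candidates $T$.

**Theorem 1.** *With high probability, the algorithm has ratio $\alpha(\lambda^\ell+O(\gamma))$. Its communication is $L\cdot N^{O(s)}$ words.*

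*Proof.* Let $C$ be a nonempty multiset of points of $Q$, let $o\in F$, and take $\sigma$ from Lemma 4. The set $T$ contains a point $t$ with $u_\sigma(t)\le u_\sigma(o)$. By (3),
$$\mathrm{cost}(C,t)\le\kappa\,\mathrm{cost}(C,o),\qquad\text{where }\kappa=\lambda^\ell+c_0\gamma.\tag{4}$$
Apply this to the clusters of an optimal solution for $(Q,F)$, after removing its outliers. We obtain $\mathrm{OPT}(Q,T)\le\kappa\,\mathrm{OPT}(Q,F)$. Lemma 2 transfers the guarantee to $P$. ∎

For an even partition with $L=\sqrt n$, each reducer reads $\sqrt n\,N^{O(s)}$ words.

The algorithm can also be made oblivious to $h$. Each worker tries $s=1,2,\dots$ and stops when, for each of its candidates $f$, some distribution over its minimizers $t$ satisfies $\mathbb E[d(q,t)^\ell]\le\kappa\,d(q,f)^\ell$ for all $q\in Q$. This is a linear feasibility test. It implies (4) if $T$ is taken to be the set of all posted candidates. Conversely, once $s$ reaches the value above, (4) holds among the worker's own candidates for all rational weightings of $Q$, and by continuity for all real ones. The minimax theorem then shows that the test succeeds.

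### 3.4 Improved approximation with more rounds

Theorem 1 uses only the summed bound (4). We now exploit the fact that (3) controls the points individually. Fix $r\ge4$, and run the first two rounds above.

A *cell* is a set $\{f\in F:u_\sigma(f)\le\gamma\mu\}$, where $\sigma$ is a shape on $Q$ and $\mu=2^{-j}d(q,t)$ for some $q\in Q$, $t\in T$ and integer $0\le j\le\log(\kappa n)$. A *guess* consists of a sub-multiset $Z\subseteq Q$ of size $z$ and cells $F_1,\dots,F_{k'}$ with $1\le k'\le k$. There are $N^{z+O(ks)}$ guesses, and they are processed in parallel. Guesses with an empty cell are dropped.

Fix an optimal solution for $(Q,F)$, with outliers $Z$, nonempty clusters $C_1,\dots,C_{k'}$ and centers $o_1,\dots,o_{k'}$. All non-outlier copies of a point are put in the same cluster. A guess with this $Z$ is *correct* if, for each $i$, we have $o_i\in F_i$ and every $f\in F_i$ satisfies (3) for $(C_i,o_i)$.

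**Lemma 5.** *A correct guess exists.*

*Proof.* By (4) and the optimality of $o_i$, some $t\in T$ satisfies $\mathrm{cost}(C_i,o_i)\le\mathrm{cost}(C_i,t)\le\kappa\,\mathrm{cost}(C_i,o_i)$. Let $M=\max_{q\in C_i}d(q,t)$. Then $(\mathrm{cost}(C_i,o_i)/|C_i|)^{1/\ell}$ lies in $[M/(\kappa n),M]$. So one of the values $\mu=2^{-j}M$ satisfies (2), and Lemma 4 provides the cell. ∎

For a given guess, let $q$ range over the distinct points of $Q\setminus Z$, with multiplicities $w_q$, and put $c(q,f)=w_q\,d(q,f)^\ell$. For nonempty sets $E_i\subseteq F_i$, let $\mathrm{LP}(E)$ be the value of
$$\min\sum_{q,\,i,\,f\in E_i}c(q,f)\,y_{qif}\quad\text{s.t.}\quad\sum_{f\in E_i}x_{if}=1\ \ \forall i,\qquad\sum_{i,\,f\in E_i}y_{qif}\ge1\ \ \forall q,\qquad0\le y_{qif}\le x_{if}.$$
We round this program independently, as in [8], with (3) in place of the triangle inequality.

**Lemma 6.** *For a correct guess, one can compute in polynomial time a solution $S$ with*
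$$\mathrm{cost}_z(Q,S)\le(1-1/e)\,\mathrm{LP}(E)+(\lambda^\ell/e+c_0\gamma)\,\mathrm{OPT}(Q,F).$$

*Proof.* Take an optimal $(x,y)$ whose covering constraints are tight. Independently for each $i$, draw $f_i$ from the distribution $x_{i\cdot}$, and let $S=\{f_1,\dots,f_{k'}\}$.

Fix $q\in C_i$. Put $U_q=\lambda^\ell d(q,o_i)^\ell$, and let $y(t)\in[0,1]$ be the sum of the variables $y_{qjf}$ with $d(q,f)^\ell\le t$. By independence and convexity,
$$\Pr[d(q,S)^\ell>t]\le e^{-y(t)}\le\frac1e+\Big(1-\frac1e\Big)(1-y(t)).$$
Integrating over $[0,U_q]$ gives
$$\mathbb E\big[\min\{d(q,S)^\ell,U_q\}\big]\le\frac{U_q}{e}+\Big(1-\frac1e\Big)\sum_{j,f}y_{qjf}\,d(q,f)^\ell .$$
Moreover, $d(q,S)^\ell\le\min\{d(q,S)^\ell,U_q\}+(d(q,f_i)^\ell-U_q)_+$. Multiplying by $w_q$, summing, and using (3) gives the claimed bound for $\mathbb E[\mathrm{cost}(Q\setminus Z,S)]$. This expectation can be computed exactly, so the method of conditional expectations yields $S$. ∎

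It remains to find small sets $E_i$ with nearly optimal LP value. We use Clarkson's reweighting [19], in the few-round form of [11, 12]. The dual program maximizes $\sum_qv_q-\sum_i\pi_i$ subject to $v\ge0$ and
$$\sum_q\big(v_q-c(q,f)\big)_+\le\pi_i\qquad\text{for all } i\text{ and }f\in E_i.\tag{5}$$
Each constraint (5) is a conjunction of at most $2^N$ linear inequalities, one of which is $\pi_i\ge0$. So the optimum is attained at a vertex. Over all choices of $E$, the vertices belong to a fixed set $\mathcal V$ of size at most $V=(N+kn2^N)^{N+k}$. Call $f\in F_i$ a *violator* of $(v,\pi)$ if it fails the inequality in (5).

Let $\tau=r-3$ and $B=\lceil2^{1/\gamma}n^{1/(\gamma\tau)}\rceil$. For each $i$ separately, give weight 1 to every member of $F_i$. Then repeat the following steps $\tau$ times.

1. Let $E_i$ consist of $b=\lceil B\ln(n^3\tau V)\rceil$ independent samples from $F_i$, drawn proportionally to the weights.
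2. Compute an optimal dual vertex $(v,\pi)$, and multiply the weight of each violator by $B$.

One iteration takes one round. Each worker posts its total weight in $F_i$ and $b$ samples from its share of $F_i$. With the public coins, everybody assembles the same sets $E_i$, by repeatedly choosing a worker proportionally to its total weight and taking its next sample. Everybody then computes the same vertex.

The last round applies the rounding of Lemma 6 to every guess and iteration. It returns the solution with the smallest $\mathrm{cost}_z(Q,\cdot)$.

**Theorem 2.** *With high probability, this $r$-round algorithm has ratio $1+(\lambda^\ell-1)/e+O(\gamma)$. Its communication, in words, is*
$$L\cdot r^{O(1)}\,2^{1/\gamma}\,N^{z+O(ks)}\,n^{1/(\gamma(r-3))}.$$

*Proof.* The communication bound follows from the description. For the ratio, consider a correct guess.

If the violators of some member of $\mathcal V$ carry more than a $1/B$ fraction of the weight of $F_i$, then $E_i$ misses them all with probability at most $e^{-b/B}$. The computed vertex has no violator in $E_i$. By a union bound, with high probability its violators carry at most a $1/B$ fraction of the weight, for every $i$ and every iteration.

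The total weight of $F_i$ then at most doubles in each iteration. If $o_i$ is a violator $j$ times, we get $B^j\le2^\tau n$, and so $j\le\gamma\tau$.

In each iteration, strong duality gives
$$\mathrm{LP}(E)=\sum_i\Big(\sum_{q\in C_i}v_q-\pi_i\Big),$$
where the inner sum is over distinct points. By (5), the $i$th term is at most $\mathrm{cost}(C_i,f)$ for every non-violator $f\in F_i$. It is therefore at most $\mathrm{cost}(C_i,o_i)$ in all but $\gamma\tau$ iterations. In the remaining iterations it is at most $\kappa\,\mathrm{cost}(C_i,o_i)$, as we see by taking any $f\in E_i$.

By averaging, some iteration has $\mathrm{LP}(E)\le(1+\kappa\gamma)\,\mathrm{OPT}(Q,F)$. Lemmas 6 and 2 complete the proof. ∎

## 4 Matching lower bounds

Fix a class $\mathcal M$ with contrast $\Lambda$, and let $\theta=1+(\Lambda^\ell-1)/e$. Ratios satisfy $\rho\ge1$, so the lower bounds are vacuous unless $\Lambda>1$.

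### 4.1 Embedding coverage instances

Shattering only bounds distances from one side. To control their values, we use the following consequence of the Nešetřil–Rödl theorem [30].

> For every finite bipartite graph $G$ and every number of colors, there is a finite bipartite graph $H$ such that every coloring of the vertex pairs of $H$ admits a side-preserving induced copy of $G$ in which the color of a pair depends only on its type: edge, non-edge across the sides, left–left, or right–right.

To obtain it, order $G$ with its left side first and mark the sides by a unary relation. Apply the Ramsey theorem for ordered relational structures once for each type, and then delete all edges within a side.

**Lemma 7.** *Let $1<\lambda<\Lambda$. There are $\beta\ge\lambda$ and $c_1,c_2>0$ with the following property. For a bipartite graph $G$, let $X_G$ assign distances $1,\beta,c_1,c_2$ to the four types of pairs, in the order above. Then $X_G$ is a metric space, and for every $\eta>0$ it embeds into a member of $\mathcal M$ with distortion at most $1+\eta$.*

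*Proof.* Let $G_i$ be the disjoint union of all bipartite graphs with at most $i$ vertices. Let $H_i$ be its Ramsey graph for $3i+1$ colors.

Since $\dim_\lambda$ is unbounded on $\mathcal M$, we can map the left side of $H_i$, together with one extra vertex $y_0$, injectively into a $\lambda$-shattered set. Map each right vertex to a witness for its neighborhood together with $y_0$. In units of $R$, edges have length at most 1, non-edges across the sides have length above $\lambda$, and all distances are at most 3.

Color a pair at distance $x$ by $\lfloor ix\rfloor$. We obtain a copy of $G_i$ in which distances of the same type differ by at most $1/i$. Along a subsequence, the four values converge to $a\le1$, $\beta\ge\lambda$, $c_1$ and $c_2$.

Every $G$ is an induced subgraph of $G_i$ for all large $i$, so the limit values satisfy the triangle inequality on every $G$. A path with three edges gives $\beta\le3a$ and $c_1,c_2\ge\beta-a$. Hence all four values are positive, and the distortion tends to 1. Dividing by $a$ proves the lemma. ∎

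Given a set system on a universe $U$, apply Lemma 7 to its incidence graph. Take the elements as data points, the sets as candidates, and $z=0$. After scaling, a solution that covers a fraction $x$ of $U$ has cost between
$$|U|\big(x+(1-x)\beta^\ell\big)\quad\text{and}\quad(1+\eta)^\ell\,|U|\big(x+(1-x)\beta^\ell\big).\tag{6}$$
We first combine this with the construction of [29].

**Theorem 3.** *For every $\rho<\theta$ there is a constant $k$ such that, with $L=k$ and $z=0$, every $\rho$-approximation for instances from $\mathcal M$ needs $\Omega(n)$ bits, in any number of rounds.*

*Proof.* Choose $\lambda$ close to $\Lambda$, then $k$ large and $\varepsilon,\eta$ small, so that
$$\rho(1+\eta)^\ell<1+(\beta^\ell-1)\big((1-1/k)^k-\varepsilon\big).$$
Let $|U|=\Theta(\varepsilon^{-2}k\log(km))$, and choose random functions $\chi_1,\dots,\chi_m:U\to[k]$. Put $S_{j,i}=\chi_j^{-1}(i)$. By Hoeffding's inequality and a union bound, we can fix the functions so that any $k$ or fewer sets with distinct indices $j$ leave at least a fraction $(1-1/k)^k-\varepsilon$ of $U$ uncovered.

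In the $k$-party disjointness problem, the sets $A_1,\dots,A_k\subseteq[m]$ are either pairwise disjoint, or they all share one element and are otherwise disjoint. Distinguishing the two cases requires $\Omega(m/k^2)$ bits of broadcast communication [14].

Give worker $i$ the candidates $S_{j,i}$ with $j\in A_i$. If there is a common element $j$, the sets $S_{j,1},\dots,S_{j,k}$ cover $U$. By (6), every $\rho$-approximate solution then repeats an index $j$. In the disjoint case no solution repeats an index. So the output decides disjointness, and $n=O(m)$. ∎

### 4.2 Bounded number of rounds

We follow the recursive approach of [7, 13]. We give a full proof because we need $k$ to stay constant as $n$ grows, and the optimum to cover almost the entire universe.

Fix $r\ge1$ and $\varepsilon\in(0,1)$, and let $m$ be large. Put $L_0=1$ and, for $1\le t\le r$,
$$a_t=\lceil2L_{t-1}/\varepsilon\rceil,\qquad g_t=\lceil a_t/\varepsilon\rceil,\qquad L_t=g_tL_{t-1}.$$
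Let $U_t$ be a universe of size $u_t$, where $u_0=\Theta(a_r\log m)$ and $u_t=(g_t+a_t-1)u_{t-1}$.

For each $t$, fix functions $\psi_1,\dots,\psi_m:U_{t-1}\to[a_t]$, any two of which agree on at most $2u_{t-1}/a_t$ elements. Random functions have this property by the Chernoff bound, if the constant in $u_0$ is large enough. The graph of $\psi_j$ is the *window* $W_j\subseteq U_{t-1}\times[a_t]$.

A random instance of depth $t$ has $L_t$ workers. Each holds subsets of $U_t$ indexed by $[m]^t$, and one of these indices is *special*. The worker is not told which one. At depth 0, the only worker holds $U_0$, and this set is special. At depth $t\ge1$, the workers form $g_t$ groups of size $L_{t-1}$, and we proceed as follows.

1. Choose $J\in[m]$ uniformly.
2. Choose a tuple $\Phi$ of injections $\phi_g:U_{t-1}\times[a_t]\to U_t$, one per group. The tuple is uniform among those whose members agree outside $W_J$ and map $W_J$ to pairwise disjoint sets, called *petals*.
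3. Draw an independent instance of depth $t-1$ for each group. Let $Z_J^p$ be the input of worker $p$ in the instance of its group. For every $j\ne J$, draw $Z_j^p$ from the same marginal distribution, independently of everything else.
4. Worker $p$ of group $g$ receives $\phi_g$ and $Z^p_1,\dots,Z_m^p$. Its set with index $(j,j')$ is the image of set $j'$ of $Z_j^p$ under $x\mapsto\phi_g(x,\psi_j(x))$. Its special index is $J$ followed by its special index in the instance of its group.

By symmetry under permutations of $U_t$, each single injection $\phi_g$ is independent of $J$.

**Lemma 8.** *At depth $t$, the special sets cover at least a fraction $1-t\varepsilon$ of $U_t$. Any $x$ non-special sets cover at most a fraction $t\varepsilon(1+x/L_t)$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. At most $\varepsilon u_t$ elements lie outside the petals, which gives the first claim.

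A set whose first index differs from $J$ meets the petals in at most $2u_{t-1}/a_t\le\varepsilon u_{t-1}/L_{t-1}$ elements. If $x_g$ of the chosen sets belong to group $g$ and have first index $J$, they cover at most $(t-1)\varepsilon(1+x_g/L_{t-1})u_{t-1}$ elements. The total coverage is therefore at most
$$\varepsilon u_t+(t-1)\varepsilon g_tu_{t-1}+t\varepsilon x\,u_{t-1}/L_{t-1}\le t\varepsilon(1+x/L_t)\,u_t,$$
since $g_tu_{t-1}\le u_t$. ∎

**Lemma 9.** *Fix a worker and a depth $1\le t\le r$. A $t$-round algorithm whose messages have at most $K$ bits each outputs the special index of that worker with probability at most*
$$1/m+(t-1)\sqrt{L_r(K+1)/m}.$$

*Proof.* For $t=1$ no message is posted, and $J$ is uniform. Let $t>1$. By averaging, we may assume that the algorithm is deterministic.

Let $g$ be the group of the fixed worker. Let $Z$ be the depth-$(t-1)$ instance of this group, including its special indices. Let $M=(M^p)_p$ be the first messages of the workers of this group, and let $Y$ collect the variables $Z_j^p$ of all other groups.

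Given $(Z,J,\Phi)$, the messages $M^p$ are independent, and the law of $M^p$ depends on $Z$ only through $Z_J^p$. Writing $\mathbb I$ for mutual information, subadditivity of entropy gives
$$\mathbb I(Z;M\mid J,\Phi)\le\sum_p\mathbb I(Z_J^p;M^p\mid J,\Phi).$$

Given $(J,\Phi)$, the variables $Z_1^p,\dots,Z_m^p$ are independent and have a fixed common law. The message $M^p$ is a function of these variables and of $\phi_g$. Hence the information that $M^p$ carries about $Z_j^p$ depends only on $j$ and $\phi_g$, and its sum over $j$ is at most $K+1$. Since $J$ is uniform and independent of $\phi_g$, each term on the right is at most $(K+1)/m$.

Now $Z$ is independent of $(J,\Phi)$, and $Y$ is independent of $(Z,M)$ given $(J,\Phi)$. It follows that
$$\mathbb I(Z;M,J,\Phi,Y)\le L_r(K+1)/m.\tag{7}$$

We construct a $(t-1)$-round algorithm for an instance $Z$ of depth $t-1$. Sample $(M,J,\Phi,Y)$ from its marginal distribution, using public coins. Worker $p$ uses its own input as $Z_J^p$. It privately samples $(Z_j^p)_{j\ne J}$ conditioned on producing the message $M^p$, or arbitrarily if this is impossible. The workers then continue the original algorithm from its second round. The other groups can be simulated by everybody, because their inputs are public. The first coordinate of the output index is dropped.

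In the true experiment, conditioned on $(Z,M,J,\Phi,Y)$, the tuples $(Z_j^p)_{j\ne J}$ are independent across the workers and have exactly the laws used above. So the simulation differs from the true experiment only in making $Z$ independent of $(M,J,\Phi,Y)$. By (7) and Pinsker's inequality, the success probability drops by at most $\sqrt{L_r(K+1)/m}$. Induction completes the proof. ∎

**Theorem 4.** *For every $\rho<\Lambda^\ell$ and every $r$ there is a constant $k$ such that, with $L=k$ and $z=0$, every $r$-round $\rho$-approximation for instances from $\mathcal M$ needs $\Omega(n^{1/r})$ bits.*

*Proof.* Choose $\lambda$ close to $\Lambda$, and then $\varepsilon,\eta$ so small that
$$\rho(1+\eta)^\ell(1+r\varepsilon\beta^\ell)<(1-2r\varepsilon)\beta^\ell .$$
Use instances of depth $r$, with $k=L_r$. Apply Lemma 7 to the graph that has $U_r$ on the left and all triples (worker, index, subset of $U_r$) on the right. This space does not depend on the random instance and has $m^{O(1)}$ points. An instance has size $n=\Theta(m^r)$.

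By Lemma 8 and (6), every $\rho$-approximate solution contains a special set. So the special set of some fixed worker is output with probability at least $2/(3k)$. Reporting the index of a random output center finds that worker's special index with probability at least $2/(3k^2)$. Lemma 9 then forces $K=\Omega(m)$. ∎

### 4.3 The complete classification

We can now state the main result.

**Theorem 5.** *Let $\mathcal M$ be any class of metric spaces, with contrast $\Lambda$, and let $\theta=1+(\Lambda^\ell-1)/e$. The following holds for $\rho$-approximations on instances from $\mathcal M$. Constants in exponents depend only on $\mathcal M$ and $\rho$.*

1. *If $\rho>\Lambda^\ell$, then 3 rounds and $L((k+z)\log n)^{O(1)}$ words suffice.*
2. *If $\theta<\rho<\Lambda^\ell$, then for every $r\ge4$, $r$ rounds and $L\cdot g(k,z,r)\,n^{O(1/r)}$ words suffice, for some function $g$. Conversely, for every $r$ there is a constant $k$ for which $r$ rounds require $\Omega(n^{1/r})$ bits.*
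3. *If $\rho<\theta$, there is a constant $k$ for which $\Omega(n)$ bits are required in any number of rounds.*

*Proof.* The lower bounds are Theorems 3 and 4. For the upper bounds, take $\lambda$ slightly above $\Lambda$, or $\lambda=3$ if $\Lambda=3$, and take $\gamma$ small. Then $h$ and $s$ are constants. Apply Theorem 1 with exhaustive search ($\alpha=1$), and apply Theorem 2. In the latter, any fixed power of $\log n$ is at most a constant times $n^{1/r}$. ∎

The same arguments settle the sequential fixed-parameter question. Let $\mathcal M_\eta$ consist of the finite metrics that embed into members of $\mathcal M$ with distortion at most $1+\eta$. This tolerance allows a reduction to write distances with finite precision.

**Corollary 1.** *If $\rho>\theta$, then for some $\eta>0$ there is a randomized $\rho$-approximation for $\mathcal M_\eta$ with running time $g(k,z)\,n^{O(1)}$. If $\rho<\theta$, then under randomized Gap-ETH there is no such algorithm for any $\eta>0$, even with $z=0$.*

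*Proof.* By Fact 1, $\Lambda(\mathcal M_\eta)\le(1+\eta)\Lambda$. Enumerate the guesses and apply Lemma 6 with $E_i=F_i$. For a correct guess, $\mathrm{LP}(E)\le\mathrm{OPT}(Q,F)$. The running time is $N^{z+O(ks)}n^{O(1)}\le g(k,z)\,n^{O(1)}$.

Under Gap-ETH, for every $\varepsilon>0$, no algorithm with running time $g(k)n^{O(1)}$ distinguishes set systems that can be covered by $k$ sets from those in which any $k$ sets cover at most a fraction $1-1/e+\varepsilon$ [20, 26]. Add a small common amount to the four distances of Lemma 7, which makes all triangle inequalities strict, and round them to rationals. This gives a polynomial-time reduction to instances from $\mathcal M_\eta$. By (6), its gap is arbitrarily close to $\theta$. ∎

## 5 Instantiation with different metric spaces

**Proposition 1.** *The contrasts, and the resulting thresholds for k-means, are as follows.*

| | Class | $\Lambda$ | $\theta$ | $\Lambda^2$ |
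|---|---|---|---|---|
| (a) | doubling dimension at most $D$ | 1 | 1 | 1 |
| (b) | negative type (Euclidean, Manhattan, Jaccard), any dimension | 1 | 1 | 1 |
| (c) | graphs excluding a fixed minor | 1 | 1 | 1 |
| (d) | all metrics | 3 | $1+8/e$ | 9 |
| (e) | Euclidean distortion at most $c$, for $c\le3$ | $c$ | $1+(c^2-1)/e$ | $c^2$ |
| (f) | 2-Wasserstein space over $\mathbb R^j$, for $j\ge3$ | $\sqrt3$ | $1+2/e$ | 3 |

*Proof.* In (a) and (b), let $Y$ be $(1+\gamma)$-shattered, scale so that $R=1$, and let $f_0$ be a witness for all of $Y$.

(a) The witnesses of the nonempty subsets lie within distance 2 of $f_0$ and are more than $\gamma$ apart. Hence $2^{|Y|}-1\le2^{D\lceil\log(4/\gamma)\rceil}$.

(b) This is the standard margin argument. Write $d(x,y)=\|x-y\|^2$ in a Hilbert space with origin $f_0$. Keep one point of $Y$ near, so that every witness used has $\|f\|\le2$. Give the other $m$ points independent random signs $\xi_y$, with $+1$ meaning far. The corresponding witness satisfies
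$$m\gamma/2\le\sum_y\xi_y\big(\|y-f\|^2-1-\gamma/2\big).$$
The expectation of the right side is at most $4\,\mathbb E|\sum\xi_y|+4\,\mathbb E\|\sum\xi_yy\|\le8\sqrt m$. Thus $m\le256/\gamma^2$.

(c) Balls in $K_t$-minor-free graphs have VC dimension at most $t-1$ [15], so $\dim_1$ is bounded.

(d), (e) The upper bounds follow from Fact 1 and (b). For $1<c\le3$, give the four types of pairs of a bipartite graph the distances $1,\ c,\ \min\{c,2\},\ \min\{c,2\}$. This is a metric within distortion $c$ of a regular simplex. These metrics have arbitrarily large $\lambda$-shattered sets for every $\lambda<c$.

(f) The square root of every finite metric embeds into the 2-Wasserstein space over $\mathbb R^3$ with distortion arbitrarily close to 1 [9, Theorem 1]. By (d), $\Lambda\ge\sqrt3$.

For the converse we use a Markov type argument, as in [9]. If $\dim_\lambda$ is unbounded, we can realize the $m$-dimensional hypercube graph as a near/far pattern of measures, with radius $R$. Fix an optimal coupling for each edge. Run a stationary random walk $v_0,v_1,\dots$ on the cube. Draw $x_0$ from the measure at $v_0$, and obtain $x_1,x_2,\dots$ by following the couplings.

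The chain $(v_t,x_t)$ is stationary and reversible, so its transition operator is a self-adjoint contraction. Since $1-a^3\le3(1-a)$ on $[-1,1]$,
$$\mathbb E\|x_3-x_0\|^2\le3\,\mathbb E\|x_1-x_0\|^2\le3R^2.$$
Given the walk, $(x_0,x_3)$ is a coupling of the measures at $v_0$ and $v_3$. These vertices lie on opposite sides and are non-adjacent with probability $(1-1/m)(1-2/m)$. Letting $m$ grow gives $\lambda^2\le3$. ∎

For doubling metrics, the summaries of [21] are smaller than the general ones of Theorem 1. We finally show that their size $(1/\gamma)^{\Theta(D)}$ is necessary, in the setting $F=P$ of that paper.

**Theorem 6.** *Let $D\ge3$ be an integer and $0<\gamma\le1/30$. Every $(1+\gamma)$-approximation for k-means in doubling dimension $D$ needs $\Omega((30\gamma)^{-D})$ bits in any number of rounds, even with $F=P$, $k=L=2$ and $z=0$.*

*Proof.* Choose $\delta=2^{-H}\in[15\gamma,30\gamma)$ with $H$ an integer, and let $m=2^{DH}$. Let $A,U,B$ be copies of $\mathbb F_2^{DH}$, whose vectors are divided into $H$ chunks of $D$ bits. Within a copy, vectors that first differ in chunk $i$ are at distance $2^{-i}$.

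Add four points $a_1,a_2,b_1,b_2$. Distances between different blocks are given by the tree with unit edges $a_1A$, $a_2A$, $AU$, $UB$, $Bb_1$, $Bb_2$, with two exceptions. For $u\in U$, $x\in A$ and $y\in B$, set $d(u,x)=1+\delta$ if $\langle x,u\rangle=1$, and set $d(u,y)=1+\delta$ if $\langle y,u\rangle=0$. This is a metric, because distances within a block lie in $[\delta,1/2]$ and distances between blocks are at least 1.

A ball of radius below 1 lies in one block and splits into at most $2^D$ balls of half the radius. A larger ball is covered by the seven blocks, each of diameter at most $1/2$. So every subspace has doubling dimension at most $D$.

Let $W=4m/\delta$. The multiset $P$ contains $W$ copies of each of $a_1,a_2,b_1,b_2$, and $W/m$ copies of each point of $U$. It also contains a set of nonzero vectors of $A$, held by the first worker, and a set of nonzero vectors of $B$, held by the second.

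A solution that does not consist of some $x\in A$ and some $y\in B$ costs at least $6W$ on the four added points alone. If $x\ne y$ as vectors, a quarter of $U$ is at distance $1+\delta$ from both centers, so the cost is at least $W(5+\delta/2)$. If $x=y$, the cost is at most $5W+m/2=W(5+\delta/8)$.

The ratio of the last two bounds exceeds $1+\delta/15\ge1+\gamma$. Hence a $(1+\gamma)$-approximate solution reveals whether the two sets of vectors intersect. This requires $\Omega(m)$ bits [14], and $m>(30\gamma)^{-D}$. ∎

## 6 Conclusions

One number, the contrast, determines for every class of metrics both the ratio attainable from polylogarithmic summaries in constantly many rounds and the ratio attainable with any sublinear amount of communication. Doubling metrics are one of many classes in which both ratios equal 1.

Three questions remain open. First, the communication in the middle regime is exponential in $k+z$, and we do not know for which classes it can be made polynomial. Second, the exponent in Theorem 1 depends on $\gamma$, and it would be useful to know whether this is necessary for Euclidean inputs. Third, our algorithms cover the case $F=P$, but Theorems 3 and 4 use a separate candidate set. With $F=P$ the fixed-parameter threshold can be strictly smaller [8], so a classification of that case will need a finer invariant.
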